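# The Nesterov–Spokoiny Acceleration Attains Its Slowest Rates in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the monotone Nesterov–Spokoiny Acceleration (NSA) of Peng, Liu and Wang can converge on a fixed smooth convex function on $\mathbb R^n$ that has a minimizer. Let the damping be $p>2$ and the step size be below $1/L$. A nonnegative nonincreasing sequence $a_k$ bounds the optimality gaps of some run from below if and only if $\sum ka_k<\infty$. Such a sequence $b_k$ bounds the gradient norms at the extrapolated points of some run from below if and only if $\sum\sqrt k\,b_k<\infty$. One function of two variables realizes both bounds at every iteration. Thus the known function-value guarantee of NSA is sharp, including its logarithms. In the known $\liminf$ guarantee for the squared gradient norm, the logarithmic factor can be squared, and no higher power is possible. The descent safeguard causes the slow convergence: without it, the method is polynomially faster on our examples.

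**Keywords:** Convex Optimization, Monotone Acceleration, Lower Bounds

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$. We call such a function, together with a starting point, an *instance*. The dimension is arbitrary but finite.

Classical lower bounds for (1) choose a new instance for each iteration budget, usually in a dimension that grows with the budget. Little-$o$ and $\liminf$ guarantees concern one instance and infinitely many iterations. To show that such a guarantee is sharp, one needs a function that remains hard forever.

### 1.1 Monotone Acceleration

Nesterov's method [14] brings the gap $\delta_k=f(x_k)-f^*$ down to $O(k^{-2})$. With stronger damping, $\sum k\delta_k$ is finite [5, 19] and $\delta_k=o(k^{-2})$ [2]. The smallest squared gradient norm among the first $k$ queries is $O(k^{-3})$ [10, 17], and Chen, Shi and Yuan [6] obtained an $o(k^{-3})$ refinement.

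Momentum can increase the objective. Beck and Teboulle [4] prevent this by discarding bad steps. Li and Lin [11] compare each momentum step with a plain gradient step and keep the better one. Peng, Liu and Wang [16] combine this safeguard with a scheme of Nesterov and Spokoiny [15]. For the resulting method, NSA, with extrapolated points $y_k$, they prove $\delta_k=o(k^{-2})$ and
$$\liminf_{k\to\infty}k^2\log k\log\log k\;\delta_k=0,\qquad \liminf_{k\to\infty}k^3\log k\log\log k\;\|\nabla f(y_k)\|^2=0.\tag{2}$$
They give no lower bounds.

### 1.2 Lower Bounds for Accelerated Methods

The closest earlier work is by Siegel and Wojtowytsch [18], from whom we take the idea of describing the possible rates by an integral test. They show that $\int t\,(f-f^*)\,dt<\infty$ is essentially sharp for Nesterov's ODE, using an infinite-dimensional quadratic. They also show that gradient flow gains a logarithm in finite dimension. Infinite-dimensional examples therefore cannot settle whether (2) is sharp.

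Yang et al. [20] construct scalar objectives on which the $o(k^{-2})$ rate of the unsafeguarded method is sharp along a subsequence. A subsequence does not constrain a $\liminf$. Du [9] shows that the gradient bound of Kim and Fessler [10] for Nesterov's method is exact at every horizon $N\ge7$. That construction uses a different function for each $N$, in dimension $N-4$.

### 1.3 Our Contributions

For $p>2$ and step size $\eta<1/L$, we prove the following.

1. Every nonincreasing gap profile with $\sum ka_k<\infty$ is a lower bound for a run of NSA in the plane.
2. For nonincreasing gradient profiles, the exact condition is $\sum\sqrt k\,b_k<\infty$. Sufficiency comes from the same planar construction. Necessity is a new upper bound, valid in every finite dimension, which improves the second half of (2).
3. On our planar instances, deleting the safeguard improves both rates by a power of $k$.

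Table 1 compares these results with earlier ones.

| Reference | Method | Objective | Result |
|---|---|---|---|
| [16] | NSA | every instance | $\sum k\delta_k$ and $\sum k^2\lVert\nabla f(y_k)\rVert^2$ are finite |
| [18] | Nesterov's ODE | one quadratic, infinite dimension | the integral test for gaps is essentially sharp |
| [9] | no safeguard | depends on $N$, dimension $N-4$ | exact gradient bound at horizon $N$ |
| [20] | no safeguard | one function on $\mathbb R$ | gap lower bound along a subsequence |
| **Theorem 2** | NSA | one function on $\mathbb R^2$ | gap and gradient orders at all large $k$ |
| **Theorem 3** | NSA | every instance | matching gradient upper bound |

*Table 1: Guarantees and sharpness results for accelerated methods.*

## 2. The Exact Rates of NSA

**Algorithm 1 (NSA [16]).** Start from $x_0=z_0$ and put $t_k=(k+p)/p$. For $k=0,1,2,\dots$:

1. Set $y_k=x_k+(z_k-x_k)/t_k$.
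2. Set $x'_{k+1}=y_k-\eta\nabla f(y_k)$ and $x''_{k+1}=x_k-\eta\nabla f(x_k)$.
3. If $f(x'_{k+1})\le f(x''_{k+1})$, set $x_{k+1}=x'_{k+1}$ and call step $k$ *accepted*. Otherwise set $x_{k+1}=x''_{k+1}$ and call it *rejected*.
4. Set $z_{k+1}=z_k-\eta t_k\nabla f(y_k)$.

Throughout, $p>2$, $L>0$ and $0<\eta<1/L$ are fixed. This covers the range $p\ge3$, $\eta\le2/(3L)$ of [16, Theorem 1].

**Theorem 1.** *Let $(a_k)_{k\ge1}$ and $(b_k)_{k\ge1}$ be nonnegative and nonincreasing.*

1. *There is an instance on which NSA has $\delta_k\ge a_k$ for all $k\ge1$ if and only if $\sum_k ka_k<\infty$.*
2. *There is an instance on which NSA has $\|\nabla f(y_k)\|\ge b_k$ for all $k\ge1$ if and only if $\sum_k\sqrt k\,b_k<\infty$.*

*If both series converge, one instance on $\mathbb R^2$ with a unique minimizer satisfies both lower bounds.*

**Corollary 1.**

1. *On every instance, $\liminf_k k^3(\log k\log\log k)^2\|\nabla f(y_k)\|^2=0$.*
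2. *For every $\epsilon>0$, there is a planar instance with*
$$k^2\log k\,(\log\log k)^{1+\epsilon}\delta_k\to\infty,\qquad k^3(\log k)^2(\log\log k)^{2+\epsilon}\|\nabla f(y_k)\|^2\to\infty.$$
3. *For every sequence $\psi_k\to\infty$, there is a planar instance with*
$$\limsup_k\psi_kk^2\delta_k=\limsup_k\psi_kk^3\min_{1\le i\le k}\|\nabla f(y_i)\|^2=\infty.$$

By item 3, the rate $o(1/(k^3\log k))$ in [16] holds only in the $\liminf$ sense in which it is proved there, even for the best iterate.

Section 3 proves sufficiency in Theorem 1, and Section 4 completes the proof. Both use the estimates below.

Replacing $f$ by $\eta(f-f^*)$, we assume from now on that $\eta=1$, $L<1$ and $f^*=0$. Write
$$g_k=\nabla f(y_k),\qquad v_k=y_k-x_k,\qquad \nu=1-2/p.$$
Let $\chi_k=1$ if step $k$ is accepted and $\chi_k=0$ otherwise. Since $z_{k+1}-x_k=t_k(v_k-g_k)$,
$$v_{k+1}=\zeta_k\Big(v_k-g_k+\frac{1-\chi_k}{t_k}\nabla f(x_k)\Big),\qquad \zeta_k=\frac{t_k-\chi_k}{t_{k+1}}.\tag{3}$$

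We first collect standard facts about a gradient step.

**Proposition 1.** *Let $q=\nabla f(u)$, $u^+=u-q$ and $q^+=\nabla f(u^+)$. Then, for every $w$,*
$$f(u^+)+\tfrac12\|u^+-w\|^2\le f(w)+\tfrac12\|u-w\|^2-\tfrac{1-L}2\|q\|^2,\tag{4}$$
$$\tfrac12(\|q\|^2+\|q^+\|^2)\le f(u)-f(u^+)\le\|q\|^2,\qquad \|q-q^+\|^2\le\|q\|^2-\|q^+\|^2.\tag{5}$$

*Proof.* For (4), combine $f(u^+)\le f(u)-(1-L/2)\|q\|^2$ with $f(u)\le f(w)+\langle q,u-w\rangle$. Since $f$ is convex and $1$-smooth,
$$\langle q^+,q\rangle+\tfrac12\|q-q^+\|^2\le f(u)-f(u^+)\le\|q\|^2-\tfrac12\|q-q^+\|^2.$$
This gives (5). ∎

Define
$$d_k(u)=\big(\|z_k-u\|^2+2t_{k-1}^2\delta_k\big)^{1/2},\qquad \rho_k=\big(\|z_k-x_k\|^2+2t_k^2\delta_k\big)^{1/2}.$$
Then $d_k(u)\le\|x_k-u\|+\rho_k$. At a minimizer, $d_k^2$ is the rescaled Lyapunov function of [16]. We also use the nonnegative quantities
$$s_k=f(x_k)-f(y_k)+\langle g_k,v_k\rangle,\qquad e_k=f(x'_{k+1})-f(x_{k+1}),$$
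and the dissipation
$$S_k=\delta_k+\tfrac12\|v_k\|^2-\delta_{k+1}-\tfrac12\|v_k-g_k\|^2.$$

**Lemma 1.** *For every $k$ and $u$,*
$$\|z_{k+1}-u\|^2+2t_k^2(\delta_{k+1}-f(u))\le\|z_k-u\|^2+2t_k(t_k-1)(\delta_k-f(u))-(1-L)t_k^2\|g_k\|^2,\tag{6}$$
$$d_{k+1}(u)^2\le d_k(u)^2-2t_k(\nu\delta_k-f(u))-(1-L)t_k^2\|g_k\|^2,\tag{7}$$
$$S_k\ge s_k+e_k+\tfrac{1-L}2\|g_k\|^2,\tag{8}$$
$$\rho_{k+1}\le\Big[\Big(1-\frac{\chi_k}{t_k}\Big)(\rho_k^2-2t_k^2S_k)+5t_k\delta_{k+1}\Big]^{1/2}+(1-\chi_k)\|\nabla f(x_k)\|.\tag{9}$$
*These inequalities also hold for the method that accepts every step.*

*Proof.* For (6), apply (4) at $y_k$ with $w=(1-1/t_k)x_k+u/t_k$, bound $f(w)$ by convexity, and multiply by $2t_k^2$. Then (7) follows from $t_{k-1}^2-t_k(t_k-1)\ge\nu t_k$.

Expanding the square gives $S_k=s_k+e_k+f(y_k)-f(x'_{k+1})-\frac12\|g_k\|^2$, which proves (8).

For (9), note that
$$\rho_k^2-2t_k^2S_k=\|z_{k+1}-x_k\|^2+2t_k^2\delta_{k+1}.$$
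The vector $z_{k+1}-x_{k+1}$ equals $(1-1/t_k)(z_{k+1}-x_k)$ after acceptance and $z_{k+1}-x_k+\nabla f(x_k)$ after rejection. Now use $t_{k+1}^2-t_k^2\le\frac54t_k$ and the triangle inequality. ∎

By (5), NSA satisfies $\delta_k-\delta_{k+1}\ge\frac12\|\nabla f(x_k)\|^2$. Taking a minimizer for $u$ in (7) gives $\delta_k=O(k^{-2})$ and $\sum k\delta_k<\infty$. This is the argument of [16], and it proves necessity in item 1 of Theorem 1.

## 3. NSA on a Planar Objective

Call a $C^2$ function $\kappa:(0,\infty)\to(0,\infty)$ *admissible* if
$$|r\kappa'(r)|\le\frac{\kappa(r)}{100},\qquad |r^2\kappa''(r)|\le\frac{\kappa(r)}{50},\qquad \int_0^1\kappa(r)\,\frac{dr}r<\infty.$$
Such a function takes comparable values at comparable arguments, and $\kappa(r)\ge\kappa(1)r^{1/100}$ for $r\le1$. It follows that $\kappa(r)\to0$ and $r/\kappa(r)^3\to0$ as $r\to0$.

We write $A\asymp B$ when $A/B$ lies between two positive constants.

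**Theorem 2.** *For every admissible $\kappa$, there is an instance on $\mathbb R^2$ with $f(0)=0$ and $f(x)\ge c\min(\|x\|^5,1)$ for some $c>0$, on which NSA satisfies*
$$\delta_k\asymp\frac{\kappa(k^{-1/2})}{k^2},\qquad \|\nabla f(y_k)\|\asymp\|\nabla f(x_k)\|\asymp\frac{\kappa(k^{-1/2})}{k^{3/2}},\qquad \|z_k\|\ge\frac12$$
*for all large $k$. The constants depend on the instance.*

The idea is as follows. An accepted step shrinks $z-x$ by the factor $1-1/t_k$, but a rejected step applies no such friction. In our example, $x_k$ slides around the level curves of $f$ while $z_k$ circles far outside them. The level curves have nearly flat spots, where $x_k$ can fall inward once $k^2\delta_k$ is large compared with their normalized curvature $\kappa$. This feedback keeps $k^2\delta_k$ comparable to $\kappa$.

### 3.1 The Construction

Let $R>0$ be small. For $i=1,2$, put $\phi_i(r)=\kappa(r)^ir^4$ on $(0,8R]$, set $\phi_i(0)=0$, and continue $\phi_i$ by its tangent line beyond $8R$. On $(0,8R)$,
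$$r\phi_i'/\phi_i\in[3.9,4.1],\qquad r^2\phi_i''/\phi_i\in[11,13].$$
Define
$$F(x)=\phi_1(\|x\|_4)+\phi_2(\|x\|),\qquad x=(x^{(1)},x^{(2)})\in\mathbb R^2,$$
where $\|\cdot\|$ is the Euclidean norm. The function $F$ is convex. Its gradient is Lipschitz, because each $\phi_i'$ is Lipschitz and vanishes at $0$, while both norms have Hessians of size $O(1/\|x\|)$.

For $0<r=\|x\|<8R$ and $\kappa=\kappa(r)\le1$, differentiation gives, with absolute constants,
$$F\asymp\langle\nabla F,x\rangle\asymp r\|\nabla F\|\asymp\kappa r^4,\qquad c\kappa^2r^2I\preceq\nabla^2F\preceq C\kappa r^2I,\tag{10}$$
$$|\partial_1F|\le C\kappa r^2|x^{(1)}|,\qquad \partial_{11}F\le C\kappa\big((x^{(1)})^2+\kappa r^2\big).\tag{11}$$
The lower Hessian bound comes from $\phi_2$. For (11), use $\partial_1\|x\|_4=(x^{(1)})^3/\|x\|_4^3$ and $\partial_{11}\|x\|_4\le3(x^{(1)})^2/\|x\|_4^3$.

NSA starts at rest, so we must first give it a nearly tangential velocity. Let
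$$\sigma_k=\langle\nabla f(x_k),v_k\rangle,\qquad K=\lceil R^{-3}\rceil,\qquad \bar x=(R^3,R).$$

**Lemma 2.** *For every sufficiently small $R$, there are instances indexed by small $\varepsilon>0$ such that $f\ge\varepsilon F$ everywhere and $f=\varepsilon F$ on $\{\|x\|\le8R\}$. Moreover, $x_K\to\bar x$ and $z_K\to\bar x+(1,0)$ as $\varepsilon\to0$.*

*Proof.* First run NSA on the scalar function $P(u)=\frac\lambda2\min(u,0)^2$ from a point $u_0<0$, where $0<\lambda<L/2$. The two candidates coincide at steps $0$ and $1$, as they do for every objective. While $y_k<0$, all steps are accepted, strictly so for $k\ge2$, and
$$x_{k+1}=(1-\lambda)y_k,\qquad y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad \beta_k=\frac{k-1}{k+p}.$$
If this continued forever, the positive ratios $\varrho_k=x_k/x_{k-1}$ would satisfy $\varrho_{k+1}=(1-\lambda)(1+\beta_k-\beta_k/\varrho_k)$. Hence
$$\varrho_{k+1}-\varrho_k\le(1-\lambda)(1+\beta_k)-2\sqrt{(1-\lambda)\beta_k}\longrightarrow2(1-\lambda)-2\sqrt{1-\lambda}<0,$$
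which is impossible. So there is a first index $k_0\ge2$ with $y_{k_0}\ge0$.

In the linear recursion above, each $y_k/u_0$ is a polynomial in $\lambda$ that equals $1$ at $\lambda=0$. Choose $\lambda$ outside the countable set of their roots. Then $y_{k_0}>0$, step $k_0$ is strictly accepted, and $\bar u:=x_{k_0+1}>0$. Also $z_{k_0+1}>x_{k_0+1}$. Rescale $u_0$ so that $z_{k_0+1}-x_{k_0+1}=1$.

Take $R$ so small that $9R<\bar u$ and $K>k_0+1$. Set
$$f(x)=\varepsilon F(x)+P(x^{(1)}+\bar u-R^3),\qquad x_0=(u_0-\bar u+R^3,\,R).$$
This function is $L$-smooth for small $\varepsilon$, and its second term vanishes on $\{\|x\|\le8R\}$. The comparisons at steps $2,\dots,k_0$ are strict when $\varepsilon=0$, so they persist for small $\varepsilon$. Thus $(x_k,z_k)\to(\bar x,\bar x+(1,0))$ at $k=k_0+1$.

Suppose this limit holds at some $k<K$. The two candidates tend to $\bar x+(1/t_k,0)$ and $\bar x$. The second term of $f$ vanishes near both points, and $F$ is strictly larger at the first. So step $k$ is rejected for small $\varepsilon$, and the limit holds at $k+1$. ∎

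For $k\ge K$, define $r_k$ by $\delta_k=\varepsilon\phi_1(r_k)$, and put
$$\kappa_k=\kappa(r_k),\qquad Q_k=\sqrt\varepsilon\,kr_k^2,\qquad h_k=k^2\delta_k=\kappa_kQ_k^2,\qquad \varphi_k=\frac1{kr_k}.$$
The sequence $r_k$ is nonincreasing. We will trap $Q_k$ between two constants $\mu<1$ and $M\ge4$, which depend only on $p$ and are specified in Lemmas 5 and 6.

**Convention for Sections 3.1 and 3.2.** The constants $c,C$ and those in $\asymp$ depend only on $p$, and not on $M$. For fixed $\kappa$, $\mu$ and $M$, the notation $o(1)$ refers to $R\to0$, uniformly in $\varepsilon$ and in the iteration indices. We choose $R$ first and $\varepsilon$ last.

We have $\phi_1(\|x\|_4)\le F(x)\le2\phi_1(\|x\|)$ for $\|x\|\le8R$. Also $0<\partial_1F(\bar x)/F(\bar x)\le CR$ by (11). So Lemma 2 gives, for small $\varepsilon$,
$$R\le r_K\le2R,\qquad 0\le t_K\sigma_K\le\delta_K,\qquad Q_K\le\mu,\qquad 1\le\|z_K\|\le d_K(0)\le2.\tag{12}$$
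Consequently $r_k/2\le\|x_k\|\le2r_k\le4R$ for all $k\ge K$. By (7), also $\|z_k\|\le2$.

### 3.2 The Sliding Motion

Call an index $k\ge K$ *regular* if
$$\|z_k\|\ge\tfrac12,\qquad kr_k^2\ge1/R,\qquad Q_k\le M.$$
By (12), $K$ is regular. We will prove by induction that all later indices are regular. Write
$$G_k=\|\nabla f(x_k)\|,\qquad V_k=\|v_k\|,\qquad B_k=\langle g_k-\nabla f(x_k),v_k\rangle\ge0.$$

**Lemma 3.** *At a regular index $k$, we have $h_k=o(1)$, $\varphi_k\le Rr_k$, $\varphi_k^2\le R/k$, and*
$$V_k\asymp\varphi_kr_k,\quad G_k\asymp\frac{\delta_k}{r_k}\asymp h_k\varphi_kV_k,\quad G_k^2\asymp h_k\delta_k\varphi_k^2,\quad c\kappa_k\delta_k\varphi_k^2\le B_k\le C\delta_k\varphi_k^2.\tag{13}$$
*In particular, $G_k^2+B_k=o(\delta_k/k)$. Moreover, $g_k=\nabla f(x_k)+o(G_k)$, and each of $x_k$, $v_k$, $\nabla f(x_k)$ and $\delta_k$ changes by a relative amount $o(1)$ in step $k$. Finally,*
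$$\sigma_{k+1}=\zeta_k\big(\sigma_k+\chi_kB_k-(1+o(1))G_k^2\big),\tag{14}$$
$$\delta_k+\chi_k\sigma_k-2G_k^2\le\delta_{k+1}\le f(y_k)\le\delta_k+\sigma_k+B_k.\tag{15}$$

*Proof.* Regularity gives $V_k\asymp1/k$, $h_k\le M^2\kappa_k$, and the bounds on $\varphi_k$. The estimates on $G_k$ follow from (10). Thus $G_k=o(V_k)$ and $V_k=o(r_k)$.

On the ball of radius $2V_k$ about $x_k$, the Hessian of $f$ lies between $c\kappa_k\delta_kr_k^{-2}I$ and $C\delta_kr_k^{-2}I$. This gives the bounds on $B_k$. It also shows that the gradient on this ball is $\nabla f(x_k)+O(\varphi_kG_k)$. Both candidates lie in the ball, and the relative changes follow.

The point $x_{k+1}$ is within $2G_k$ of $y_k$ after acceptance, and within $G_k$ of $x_k$ after rejection. Hence
$$\langle\nabla f(x_{k+1}),v_k\rangle=\sigma_k+\chi_kB_k+O(\varphi_kG_k^2).$$
Together with (3), this proves (14). The outer inequalities in (15) follow from convexity at $x_k$ and at $y_k$. The middle one holds because $\delta_{k+1}\le f(x'_{k+1})\le f(y_k)$. ∎

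In Lemmas 4–6, **assume that $K,\dots,T$ are regular**. A *run* is a range of indices $[a,a+m]$, with $K\le a\le T$, $m\ge0$ and $a+m\le T+1$, such that:

- $a=K$, or step $a-1$ is rejected;
- steps $a,\dots,a+m-1$ are accepted.

Every index in $[K,T]$ lies in a run. The next lemma shows that the velocity stays nearly tangent to the level curves.

**Lemma 4.** *For $K\le k\le T$,*
$$t_k\sigma_k\le\delta_k,\qquad |\sigma_k|\le\sqrt{\kappa_k}\,G_kV_k.\tag{16}$$
*For every run $[a,a+m]$, we have $\sigma_a\ge-o(\delta_a/a)$. On the run, $k$, $\delta_k$ and $Q_k$ are within a factor $1+o(1)$ of their values at $a$.*

*Proof.* The first inequality holds at $K$ by (12). Suppose it holds at $k$. After a rejection, (14) and (5) give
$$t_{k+1}\sigma_{k+1}\le t_k\sigma_k-G_k^2\le\delta_k-G_k^2\le\delta_{k+1}.$$
After an acceptance, (15) and $\delta_{k+1}\le\delta_k$ give $\sigma_k\le2G_k^2$. Then $\sigma_{k+1}\le2G_k^2+B_k=o(\delta_k/k)$, and the inequality again holds at $k+1$.

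If step $k$ is rejected, (15) gives $\sigma_k\ge-B_k-2G_k^2$. So $\sigma_{k+1}\ge-o(\delta_k/k)$ by (14). With (12), this proves the bound on $\sigma_a$.

We next show that $m\le8r_a/V_a$. By truncating a longer run, we may assume $m\le9r_a/V_a$. Then $m\le C/\varphi_a=Car_a=o(a)$. Since $\phi_1(r)/r$ is increasing, $G_k\le CG_a$ for $a\le k<a+m$. For these $k$, (3) yields
$$\|x_{k+1}-x_k-v_a\|\le Cm(G_a+V_a/a)\le C(h_a+r_a)V_a=o(V_a).$$
Hence $mV_a/2\le\|x_{a+m}-x_a\|\le4r_a$, as claimed.

By (14), throughout the run,
$$\sigma_k\ge-\delta_a/a-CmG_a^2\ge-C(r_a+h_a)\delta_a\varphi_a.$$
Summing (15) over at most $C/\varphi_a$ steps gives $\delta_k=(1-o(1))\delta_a$, and therefore $Q_k=(1+o(1))Q_a$.

Finally, $G_kV_k\asymp\delta_k\varphi_k$ and $\delta_k/k=r_k\delta_k\varphi_k$. The two bounds on $\sigma_k$ thus give $|\sigma_k|\le C(r_k+h_k)G_kV_k$. Since $r_k+h_k=o(\sqrt{\kappa_k})$, (16) follows. ∎

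When $Q_k$ is small, the curvature supplied by $\phi_2$ prevents fast descent.

**Lemma 5.** *There is $\mu\in(0,1)$, depending only on $p$, such that*
$$Q_{k+1}\ge\min\Big\{\mu,\Big(1+\frac1{2k}\Big)Q_k\Big\}\qquad(K\le k\le T).$$

*Proof.* By (13), $B_k\ge cG_k^2/Q_k^2$. Choose $\mu$ so that $Q_k\le4\mu$ implies $B_k\ge2G_k^2$.

Suppose step $k$ is accepted, and let $[a,k+1]$ be its run. If $Q_a\ge2\mu$, Lemma 4 gives $Q_{k+1}\ge\mu$. Otherwise $Q_i\le4\mu$ on the run, so (14) gives $\sigma_{i+1}\ge\zeta_i\sigma_i$ for $a\le i\le k$. Hence $\sigma_k\ge\min(0,\sigma_a)\ge-o(\delta_k/k)$.

In this last case, and also when step $k$ is rejected, (15) gives $\delta_{k+1}\ge(1-o(1)/k)\delta_k$. Since $r\phi_1'/\phi_1\ge3$, we obtain $r_{k+1}^2\ge(1-o(1)/k)r_k^2$. So $Q_{k+1}\ge(1+\frac1{2k})Q_k$. ∎

When $Q_k$ is large, each passage through a flat spot forces descent.

**Lemma 6.** *If $M$ is a sufficiently large constant depending only on $p$, then $Q_{T+1}\le M$.*

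*Proof.* Suppose $Q_{T+1}>M$. Since $r_k$ is nonincreasing, $Q_k>kM/(T+1)$ for $K\le k\le T$. At $k=K$, this gives $K<(T+1)/4$.

On the window $I=[(T+1)/2,T]$, we therefore have $M/2\le Q_k\le M$. So $r_k,\kappa_k,\delta_k,h_k,\varphi_k,G_k,V_k$ are comparable on $I$ to their values at $T$, which we write without subscripts. Note that $h\ge\kappa$.

*The iterates revolve.* Choose polar angles for $x_k$, $v_k$ and $\nabla f(x_k)$ with increments $o(1)$. By (16), $\arg\nabla f(x_k)-\arg v_k$ stays within $o(1)$ of one fixed odd multiple of $\pi/2$. By (3) and Lemma 3,
$$v_{k+1}=\zeta_k\big(v_k-\nabla f(x_k)+o(G_k)\big).$$
Thus $\arg v_k$ moves in a fixed direction by at least $cG/V\ge ch\varphi$ per step.

Since $\langle\nabla f(x_k),x_k\rangle>0$, the difference $\arg x_k-\arg\nabla f(x_k)$ stays within $\pi/2$ of one fixed multiple of $2\pi$. For a suitable $N=\lceil C/(h\varphi)\rceil$, the coordinate $x_k^{(1)}$ therefore changes sign during any $N$ consecutive steps in $I$. At one of these steps, say $i$, we have $|x_i^{(1)}|\le CV$. Observe that $N/T\le Cr/h=o(1)$.

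*Each passage lowers the value.* Put $m=\lceil\sqrt\kappa/\varphi\rceil$. Then $m\le N$ and $1/m=o(1)$. Suppose $i+m\in I$.

For $i\le k\le i+m$, every point of the segment $[x_k,y_k]$ has $|x^{(1)}|\le CmV\le C\sqrt\kappa\,r$. By (11), $|\partial_1f(x_k)|\le C\sqrt\kappa\,G$. Then $|\partial_2f(x_k)|\ge G_k/2$, and (16) gives $|v_k^{(2)}|\le C\sqrt\kappa\,V$.

On the segment, $\partial_{11}f\le C\kappa\delta/r^2$ and $\partial_{22}f\le C\delta/r^2$. Since the Hessian is positive semidefinite,
$$v_k^\top\nabla^2f\,v_k\le2\,\partial_{11}f\,(v_k^{(1)})^2+2\,\partial_{22}f\,(v_k^{(2)})^2\le C\kappa\delta\varphi^2.$$
Integrating along the segment gives $B_k\le CG_k^2/M^2$. Fix $M$ so that $B_k\le G_k^2/4$.

Now (14) gives $\sigma_{k+1}\le\zeta_k(\sigma_k-G_k^2/2)$. As $m=o(T)$, products of these $\zeta_k$ lie in $[\frac12,1]$. Using (16) at $i$,
$$\sigma_{i+l}\le C\delta/T-clG^2\qquad(0\le l\le m).$$
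Also $mG^2\ge c(\kappa^{3/2}/r)\,\delta/T$, so $\delta/T=o(mG^2)$. Summing the upper bound in (15) yields
$$\delta_i-\delta_{i+m}\ge cm^2G^2\ge c\kappa h\delta.$$

*The total descent is too large.* The window $I$ contains at least $cT/N\ge ch/r$ disjoint blocks of $2N$ steps. Each block contains a complete passage, and the value never increases. The total descent on $I$ is therefore at least
$$c\kappa h^2\delta/r\ge c(\kappa^3/r)\,\delta.$$
But it is at most $C\delta$, and $r/\kappa^3=o(1)$. This is a contradiction. ∎

These lemmas close the induction.

*Proof of Theorem 2.* Suppose $K,\dots,T$ are regular. Lemma 6 gives $Q_{T+1}\le M$. Lemma 5 and (12) give $Q_{T+1}\ge Q_K$, so $(T+1)r_{T+1}^2\ge Kr_K^2\ge1/R$.

It remains to bound $\|z_{T+1}\|$ from below. For $K\le k\le T$, Lemmas 3 and 4 give
$$\langle g_k,z_k\rangle=\langle g_k,x_k\rangle+t_k(\sigma_k+B_k)\le C\delta_k.$$
Hence $\|z_{k+1}\|^2\ge\|z_k\|^2-Ck\delta_k$. A regular index with $r_k>r$ satisfies $k\le M/(\sqrt\varepsilon\,r^2)$. Therefore
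$$\sum_{k=K}^Tk\delta_k=\int_0^{2R}\varepsilon\phi_1'(r)\sum_{\substack{K\le k\le T\\ r_k>r}}k\;dr\le CM^2\int_0^{2R}\kappa(r)\,\frac{dr}r=o(1).$$
Since $\|z_K\|\ge1$, we get $\|z_{T+1}\|\ge\frac12$.

So every $k\ge K$ is regular. By Lemma 5, $\mu\le Q_k\le M$ for all large $k$. For our fixed $\varepsilon$, this says that $r_k$ is comparable to $k^{-1/2}$. The stated rates follow from $\delta_k=\varepsilon\kappa(r_k)r_k^4$ and Lemma 3. The growth bound follows from $f\ge\varepsilon F$ and $\kappa(r)\ge\kappa(1)r^{1/100}$. ∎

### 3.3 Prescribing the Rates

*Proof of sufficiency in Theorem 1.* We may assume that both series converge, taking an unused sequence to be zero. By monotonicity, the weights
$$w_j=4^ja_{2^j}+2^{3j/2}b_{2^j}+2^{-j}\qquad(j\ge0)$$
are summable. Put
$$\kappa(r)=\sum_{j\ge0}w_j\operatorname{sech}\Big(\frac{\log(2^{j/2}r)}{100}\Big).$$
This function is admissible, because $\operatorname{sech}$ is integrable and dominates the absolute values of its first two derivatives. For $2^j\le k<2^{j+1}$, we have $\kappa(k^{-1/2})\ge w_j/2$.

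Theorem 2 now gives $\delta_k\ge ca_k$ and $\|g_k\|\ge cb_k$ for large $k$. Every $\delta_k$ is positive by monotonicity. Every $g_k$ is nonzero, since $g_k=0$ would force $\delta_{k+1}=0$. After decreasing $c$, both bounds hold for all $k\ge1$.

Finally, replace $f$ by $A^2f(\cdot/A)$ and $x_0$ by $Ax_0$. This preserves $L$, multiplies gaps by $A^2$, and multiplies gradients by $A$. Take $A$ large. ∎

### 3.4 Removing the Safeguard

Accepting every step gives Nesterov's method with momentum $(k-1)/(k+p)$. That method is known to benefit from growth conditions; see [1, 3] for precise exponents under further hypotheses. The following short argument covers every $p>2$.

**Proposition 2.** *There is $\omega>0$, depending only on $p$, such that on every instance from Theorem 2, the method that accepts every step satisfies*
$$\delta_k=O(k^{-2-\omega}),\qquad \min_{i\le k}\|g_i\|^2=O(k^{-3-\omega}).$$

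*Proof.* Let $\mathcal E_k=\rho_k^2+\frac3\nu d_{k+1}(0)^2$. By (7) and (9), $\mathcal E_{k+1}\le\mathcal E_k-\rho_k^2/t_k$. Since $d_{k+1}(0)\le d_k(0)\le\|x_k\|+\rho_k$, we have $\mathcal E_k\le C(\rho_k^2+\|x_k\|^2)$, where $C$ depends only on $p$.

The growth bound and $\delta_k=O(k^{-2})$ give $\|x_k\|^2=O(k^{-4/5})$. Thus, for some $\omega=\omega(p)\in(0,\frac12]$,
$$\mathcal E_{k+1}\le(1-\omega/k)\,\mathcal E_k+O(k^{-9/5}).$$
Iterating gives $\mathcal E_k=O(k^{-\omega})$, which proves the first claim. Summing (7) gives $\sum_{i\ge k}t_i^2\|g_i\|^2=O(k^{-\omega})$, which proves the second. ∎

## 4. The Gradient Norm of NSA in Finite Dimension

We now show that the gradient profiles of Section 3 cannot be exceeded in any finite dimension. In this section, constants may depend on $n$, $p$, $L$ and the instance.

**Theorem 3.** *On every instance, NSA satisfies*
$$\sum_{j\ge0}2^{3j/2}\min_{2^j\le k<2^{j+1}}\|\nabla f(y_k)\|<\infty.$$

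The estimate $\sum k^2\|g_k\|^2<\infty$ of [16] shows only that these terms are square summable. We will bound each term by the geometric mean of two summable quantities, one measuring the frequency of accepted steps and the other measuring dissipation.

If $\rho_k=0$ for some $k$, the method stays at a minimizer and there is nothing to prove. So assume that all $\rho_k$ are positive. We begin with two bounds on the motion.

**Lemma 7.** *Let $i\ge k$ and $C_1=\sqrt{1+p}$. Then*
$$\max\{\|v_i-g_i\|,\|\nabla f(x_i)\|\}\le\rho_i/t_i\le C_1\rho_k/t_k,\tag{17}$$
$$\|x_i-u\|\le\|x_k-u\|+\rho_k\quad\text{whenever }f(u)\le\delta_i.\tag{18}$$
*Moreover, the sequences $x_k$ and $\rho_k$ are bounded.*

*Proof.* We have $(\rho_i/t_i)^2=\|v_i\|^2+2\delta_i$. The first inequality in (17) therefore follows from $S_i\ge0$ and (5).

After a rejection, (3) writes $v_{l+1}$ as a convex combination of $v_l-g_l$ and $p\nabla f(x_l)$, with weight $1/(pt_{l+1})$ on the latter. So after either kind of step,
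$$\|v_{l+1}\|^2\le\|v_l-g_l\|^2+2p(\delta_l-\delta_{l+1}).$$
Using $S_l\ge0$ and telescoping gives $(\rho_i/t_i)^2\le(\rho_k/t_k)^2+2p\delta_k$. This proves (17).

Let $f(u)\le\delta_i$. By (6), the quantity $\|z_l-u\|^2+2t_{l-1}^2(\delta_l-f(u))$ is nonincreasing for $k\le l\le i$. Hence $\|z_l-u\|\le d_k(u)\le\|x_k-u\|+\rho_k$ on this range. For $k\le l<i$, an accepted step puts $x_{l+1}$ on the segment $[x_l,z_{l+1}]$. A rejected step does not increase the distance to $u$, by (4). This proves (18).

Boundedness follows from (7) and (18) at a minimizer. ∎

The next lemma is the only place in this section where finite dimension is used. Its cone and support-function argument adapts the proofs that steepest-descent curves and self-contracted curves have finite length [7, 8, 12, 13].

**Lemma 8.** *The numbers $\theta_k=t_k\delta_k/\rho_k$ are summable.*

*Proof.* We may assume that all $\delta_k$ are positive. Note that $\theta_k\le\rho_k$ and $\theta_k\le\sqrt{\delta_k}=O(1/k)$.

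*Reduction to good indices.* Fix an integer $\Lambda\ge4C_1/\nu$. Call $k\ge1$ *good* if $\delta_{\Lambda k}\le\nu\delta_k/2$.

Suppose $k$ is not good. By (17), $\theta_i\ge\nu\theta_k/(2C_1)$ for each of the $\Lambda$ indices $i\in(\Lambda(k-1),\Lambda k]$. So $\theta_k$ is at most half the sum of these $\theta_i$. Hence
$$\sum_{k=1}^N\theta_k\le\sum_{k\text{ good}}\theta_k+\frac12\sum_{i=1}^{\Lambda N}\theta_i.$$
Since $\sum_{N<i\le\Lambda N}\theta_i=O(1)$, it suffices to bound the sum over good indices.

*Distant future iterates lie in a cone.* Put $A=2(n+1)$ and $\tau=A^{-1/2}/3$. Fix a finite $\tau$-net $\Xi$ of the unit sphere. For a given $k$, call $x_j$ *distant* if $j\ge k$ and $\|x_j-x_k\|\ge A\rho_k$.

Let $x_i$ and $x_j$ be distant, with $i\le j$. Squaring (18) with $u=x_j$ gives
$$2\langle x_i-x_k,x_j-x_k\rangle\ge\|x_i-x_k\|^2-\rho_k^2-2\rho_k\|x_j-x_k\|\ge-2\rho_k\|x_j-x_k\|.$$
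So the unit vectors from $x_k$ toward distant iterates have pairwise inner products at least $-1/A$. By Carathéodory's theorem, every point of their closed convex hull has squared norm at least $\frac1{n+1}-\frac1A=9\tau^2$.

Normalizing the point of least norm gives a unit vector whose inner product with each of these directions is at least $3\tau$. Choose $\xi\in\Xi$ within $\tau$ of its negative. Then
$$\langle\xi,u-x_k\rangle\le-2\tau\|u-x_k\|\quad\text{for every distant iterate }u.\tag{19}$$
If there are no distant iterates, any $\xi\in\Xi$ will do.

*A decreasing potential.* The sets $U_k=\{x_j:\delta_j\le\nu\delta_k/2\}$ are nonempty, bounded and decreasing in $k$. Each $U_k$ consists of iterates later than $x_k$. For $\xi\in\Xi$, define
$$\Psi_k(\xi)=\sup_{u\in U_k}\big[\langle\xi,u\rangle+\tau d_k(u)\big].$$
For $u\in U_k$, (7) gives
$$d_{k+1}(u)\le d_k(u)-\frac{\nu t_k\delta_k}{2d_k(u)}.\tag{20}$$
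Thus each $\Psi_k(\xi)$ is nonincreasing in $k$ and bounded below.

Let $k$ be good, and choose $\xi$ as in (19). Then $x_{\Lambda k}\in U_k$. Summing the step lengths by (17) gives $\|x_{\Lambda k}-x_k\|\le C_1\Lambda p\rho_k$. Therefore
$$\Psi_k(\xi)\ge\langle\xi,x_k\rangle-C_1\Lambda p\rho_k.$$
For distant $u\in U_k$, on the other hand,
$$\langle\xi,u\rangle+\tau d_k(u)\le\langle\xi,x_k\rangle-\tau\|u-x_k\|+\tau\rho_k.$$
So there is $C_2\ge A$, independent of $k$, such that this expression is at most $\Psi_k(\xi)-\rho_k\le\Psi_k(\xi)-\theta_k$ whenever $\|u-x_k\|\ge C_2\rho_k$.

Every other $u\in U_k$ has $d_k(u)\le(C_2+1)\rho_k$, so (20) lowers its value by at least $c\theta_k$. Together, these two cases give $\Psi_{k+1}(\xi)\le\Psi_k(\xi)-c\theta_k$. Telescoping $\sum_{\xi\in\Xi}\Psi_k(\xi)$ finishes the proof. ∎

We next show that a long stretch of rejections with large gradients dissipates an amount quadratic in its length.

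**Lemma 9.** *There are constants $C_0,C$ with the following property. Let $J\subset[N,2N)$ consist of $m$ consecutive rejected steps, and suppose that $\|g_i\|\ge\gamma\ge C_0N^{-2}$ for $i\in J$. Then*
$$m^2\gamma^2\le C\,\mathcal S,\qquad\text{where }\ \mathcal S=\sum_{i\in J}S_i.$$

*Proof.* For $m=1$, this follows from (8). Let $m\ge2$ and $J=\{a_0,\dots,b\}$. Let $(u_i)_{i\ge a_0}$ be gradient descent started at $x_{a_0}$, so that $u_i=x_i$ for $a_0\le i\le b+1$. Put $q_i=\nabla f(u_i)$ and $\Gamma_i=\|q_i\|^2$. By (5), $\Gamma_i$ is nonincreasing.

*Comparison with an averaged gradient.* For an integer $\ell\ge1$ and $i\in J$, put
$$\bar q_i=\frac{u_i-u_{i+\ell}}\ell=\frac1\ell\sum_{l=i}^{i+\ell-1}q_l,\qquad \Delta_i=f(u_i)-f(u_{i+\ell}).$$
By (5), and by convexity at $x_i$ and at $y_i$,
$$\Delta_i\ge\max\Big\{\ell\,\Gamma_{i+\ell},\ \frac12\sum_{l=i}^{i+\ell}\Gamma_l\Big\},\qquad \ell\langle q_i,\bar q_i\rangle\ge\Delta_i,\qquad \ell\langle g_i,\bar q_i\rangle\ge\Delta_i-s_i.\tag{21}$$
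In particular, $\ell\|\bar q_i\|^2\le2\Delta_i$. The last inequality in (21) then gives $\Delta_i\le s_i+\ell\|g_i\|^2+\Delta_i/2$. Hence
$$\sum_{l=i}^{i+\ell}\Gamma_l\le4s_i+4\ell\|g_i\|^2.\tag{22}$$
Since $\|\bar q_i\|^2\le\Gamma_i$, (21) also gives $\|\bar q_i-q_i\|^2\le2(\Gamma_i-\Gamma_{i+\ell})$. For $i>a_0$, combining this with (5) yields
$$\|\bar q_i-q_{i-1}\|^2\le4(\Gamma_{i-1}-\Gamma_{i+\ell}).\tag{23}$$

*Evolution of the excess $e_i$.* For $a_0<i\le b$, (3) gives
$$y_i=x'_i-q_{i-1}+w_i,\qquad w_i=\frac1{t_i}\Big(q_{i-1}-\frac{v_{i-1}-g_{i-1}}p\Big).$$
By Lemma 7, $\|w_i\|\le CN^{-2}$. Choose $C_0$ so that $\|w_i\|\le\gamma/8$.

By (5) and convexity at $y_i$,
$$f(x'_{i+1})\le f(x'_i)+\langle g_i,y_i-x'_i\rangle-\tfrac12\|g_i\|^2,\qquad f(x_{i+1})\ge f(x_i)-\Gamma_i.$$
Therefore
$$e_i-e_{i-1}\le-\tfrac38\|g_i\|^2-\langle g_i,q_{i-1}\rangle+\Gamma_i.$$
By (21), (23) and Young's inequality,
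$$-\langle g_i,q_{i-1}\rangle\le-\Gamma_{i+\ell}+s_i/\ell+\tfrac18\|g_i\|^2+8(\Gamma_{i-1}-\Gamma_{i+\ell}).$$
Thus
$$\tfrac14\|g_i\|^2\le e_{i-1}-e_i+s_i/\ell+9(\Gamma_{i-1}-\Gamma_{i+\ell}).\tag{24}$$

*Tail sums.* For $a\in J$, put $H_a=\sum_{i=a}^b\|g_i\|^2$. Sum (24) over $a<i\le b$. The differences of $\Gamma$ add up to at most $\sum_{l=a}^{a+\ell}\Gamma_l$. By (22) and (8),
$$H_a\le C\big(S_a+\ell\|g_a\|^2+\mathcal S/\ell\big).$$
Choosing $\ell=\lceil\sqrt{\mathcal S}/\|g_a\|\rceil$ and using (8) again gives
$$H_a\le C\big(S_a+\|g_a\|\sqrt{\mathcal S}\big).\tag{25}$$

Let $m'=\lceil m/2\rceil$ and $H_*=H_{a_0+m'}\ge\lfloor m/2\rfloor\gamma^2$. Over the first $m'$ indices of $J$,
$$\sum_a\frac{\|g_a\|^2}{H_a^2}\le\sum_a\Big(\frac1{H_{a+1}}-\frac1{H_a}\Big)\le\frac1{H_*}.$$
Divide (25) by $H_a$, sum over these indices, and apply Cauchy–Schwarz:
$$m'\le C\Big(\frac{\mathcal S}{H_*}+\sqrt{\frac{m'\mathcal S}{H_*}}\Big).$$
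Hence $\mathcal S\ge cm'H_*\ge cm^2\gamma^2$. ∎

Theorem 3 follows by combining Lemmas 8 and 9.

*Proof of Theorem 3.* For $t_k\ge2$, (9) and the inequality $\sqrt{\rho^2+X}\le\rho+X/(2\rho)$ give
$$\rho_{k+1}\le\rho_k-\frac{\chi_k\rho_k}{2t_k}-\frac{t_k^2S_k}{2\rho_k}+\frac52\theta_k+\|\nabla f(x_k)\|.$$
The terms $\theta_k$ are summable by Lemma 8. The last terms are also summable, because
$$\sum_{N\le k<2N}\|\nabla f(x_k)\|\le\sqrt{2N\delta_N}=O(N^{-1/2}).$$
Since $\rho_k\ge0$, it follows that
$$\sum_k\Big(\frac{\chi_k\rho_k}{t_k}+\frac{t_k^2S_k}{\rho_k}+|\rho_{k+1}-\rho_k|\Big)<\infty.\tag{26}$$

Fix $N=2^j$ and $I=[N,2N)$. Put $\gamma=\min_{k\in I}\|g_k\|$ and $\bar\rho=\max_{k\in I}\rho_k$, and let $n_j$ be the number of accepted steps in $I$. If $\gamma<C_0N^{-2}$, then $N^{3/2}\gamma\le C_02^{-j/2}$, which is summable.

Otherwise, split $I$ into its accepted steps and at most $n_j+1$ stretches of rejections. By (8) and Lemma 9, every piece $J$ satisfies $|J|\gamma\le C(\sum_{k\in J}S_k)^{1/2}$. Cauchy–Schwarz gives
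$$N^{3/2}\gamma\le C\Big(\frac{(n_j+1)\bar\rho}N\cdot\frac{N^2}{\bar\rho}\sum_{k\in I}S_k\Big)^{1/2}\le C\,\frac{(n_j+1)\bar\rho}N+C\sum_{k\in I}\frac{t_k^2S_k}{\rho_k}.$$
Moreover, $\bar\rho/N=O(2^{-j})$ and
$$\frac{n_j\bar\rho}N\le C\sum_{k\in I}\frac{\chi_k\rho_k}{t_k}+\sum_{k\in I}|\rho_{k+1}-\rho_k|.$$
By (26), these bounds are summable over $j$. ∎

*End of the proof of Theorem 1.* Only necessity in item 2 remains. If $\|g_k\|\ge b_k$ for all $k\ge1$, Theorem 3 gives $\sum_j2^{3j/2}b_{2^{j+1}}<\infty$. By monotonicity, $\sum_k\sqrt k\,b_k<\infty$. ∎

*Proof of Corollary 1.* If item 1 failed, the terms in Theorem 3 would eventually exceed $c/(j\log j)$, and their sum would diverge.

For item 2, apply Theorem 1 to
$$a_k=\frac1{k^2\log k\,(\log\log k)^{1+\epsilon/2}},\qquad b_k=\frac1{k^{3/2}\log k\,(\log\log k)^{1+\epsilon/4}}\qquad(k\ge16),$$
extended by their values at $16$ for smaller $k$.

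For item 3, choose increasing indices $k_j$ with $\psi_{k_j}\ge8^j$. Apply Theorem 1 to
$$a_k=\sum_{j:\,k_j\ge k}2^{-j}k_j^{-2},\qquad b_k=\sum_{j:\,k_j\ge k}2^{-j}k_j^{-3/2}.$$
Both required series converge, and both quantities in item 3 are at least $2^j$ at $k=k_j$. ∎

## 5. Conclusion

For NSA with $p>2$ and $\eta<1/L$, two series tests describe all nonincreasing lower bounds that a finite-dimensional instance can impose on $f(x_k)-f^*$ and $\|\nabla f(y_k)\|$. Two variables suffice to realize every such bound. The function-value analysis of [16] is therefore exact, while its $\liminf$ gradient guarantee improves by a further factor $\log k\log\log k$.

We have not determined the corresponding thresholds in dimension one, in infinite dimension, or for $\|\nabla f(x_k)\|$.
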